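# BeaconFL: The Optimal Protection–Convergence Trade-off in Federated Learning via a Single Broadcast Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy Model Distribution (PMD) aims to train a good global model while showing clients only degraded proxies. Existing methods trade protection against convergence and are tested against selected recovery attacks. We determine the best possible trade-off, over all protocols and all attacks, for high-dimensional linear models trained by $N$ clients with private replies. If no client may recover the model to within distance $\sigma$, the smallest error the server can reach is $b(\Theta(\sqrt{\log N}/\sigma))$, up to constant factors and an additive $N^{-c}$. Here $b$ is the Fourier decay of the derivative of the loss. The optimal error is $\Theta(\sigma/\sqrt{\log N})$ for median regression and $\exp(-\Theta(\sqrt{\log N}/\sigma))$ for logistic regression. The lower bound is one attack that works against every protocol and needs only one client's message. The upper bound is BeaconFL, which withstands an attacker who collects every proxy of every round. Pooling proxies therefore changes the optimal trade-off only in its constants.

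## 1 Introduction

Federated learning (McMahan et al., 2017) sends the model under training to its participants, and any of them can keep a copy. PMD sends degraded copies instead (Dong et al., 2023; Zhu et al., 2024; Xu et al., 2025). CloakFL (Anonymous, 2027) perturbs the model along client drift, so that the perturbations nearly cancel in the server's average. It also sets two tests for a proxy: a client may fine-tune it on local data, and several clients may combine their proxies. Related work is discussed in Appendix B.

This leaves two questions. First, is the protection–convergence trade-off inherent, or would a better proxy remove it? Experiments cannot rule out better proxies or better attacks. CloakFL's convergence theorem assumes that perturbations shrink with the learning rate, so in its regime the proxies themselves converge to the optimum. Second, can collusion be defeated? Perturbations that cancel for the server also tend to cancel for a coalition, and CloakFL leaves this problem open.

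We answer both questions for linear models. A proxy with noise $\sigma$ blurs the loss, and $N$ replies can undo the blur up to frequency about $\sqrt{\log N}/\sigma$. Conversely, any message that lets a client probe a higher frequency reveals the model to within $\sigma$. Our contributions are as follows.

- **The optimal trade-off.** We prove matching upper and lower bounds for logistic regression and a family of robust regression losses.
- **Protection against arbitrary pooling of proxies.** BeaconFL gives all clients of a round the same proxy. Its perturbation averages out across the *data*, so no cancellation across clients is needed.
- **A universal recovery attack.** Against any protocol that beats the trade-off, some client can recover the model. The attack takes polynomial time when each reply uses $O(\log N)$ examples.

## 2 Preliminaries

### 2.1 Federated Learning with Private Replies

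There are $N$ clients, each holding i.i.d. examples from an unknown distribution $P$. The server contacts each client once, over any number of rounds. The client replies using $m$ of its examples, and only the server sees the reply.

Some restriction on replies is necessary, since otherwise clients could upload their data and no model would need to be sent. We require the reply to have a density $k(o\mid z_1,\dots,z_m)$, with respect to some probability measure $\pi$, such that

$$\int k(o\mid z_1,\dots,z_m)^2\,\pi(do)\le N\quad\text{for all }z_1,\dots,z_m. \tag{1}$$

This includes:

- local differential privacy with parameter at most $\log N$;
- any reply of at most $\log_2N$ bits;
- any local training whose update is clipped to norm $\sqrt{\log N}$ and released with standard Gaussian noise.

### 2.2 Proxy Model Distribution

The server's message to a client is an arbitrary randomized function of earlier replies. It specifies the reply rule $(k,\pi)$. It may be a noisy, quantized or masked model, a secret share, a decoy, or a program. At the end the server outputs a model, which it keeps to itself.

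### 2.3 Threat Model

An attacker knows the protocol and holds some examples. In **Single-Client Recovery** it sees one client's message. In **Multi-Client Recovery** it sees all messages of all rounds. Since one leak suffices to expose a model, protection fails if any one of the $N$ clients recovers it.

## 3 Theoretical Analysis

### 3.1 Problem Formulation

An example is $z=(x,y,u)$ with $x\in\mathbb R^d$ and $d\ge2$. The server minimizes

$$F(w)=\mathbb E_P\big[\ell(\langle w,x\rangle-y)-u\langle w,x\rangle\big]$$

over the unit ball $\mathbb B$, and $w^\star$ denotes the minimizer. The loss is a smoothing of the absolute value:

$$\psi(t):=\ell'(t)=\mathbb E\,\mathrm{sign}(t+\sqrt\Lambda Z),$$

where $Z$ is standard normal and $\Lambda\ge0$ is an independent random variable. Put $b(\omega)=\mathbb E[e^{-\Lambda\omega^2/2}]/\omega$. This function is decreasing, and Fourier inversion gives

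$$\psi(t)=\frac2\pi\int_0^\infty b(\omega)\sin(\omega t)\,d\omega. \tag{2}$$

We treat two tasks.

- **Regression.** Here $u=0$ and $\Lambda$ has any law. Median regression is $\Lambda=0$.
- **Logistic regression.** Here $y=0$, the label is $u\in\{\pm1\}$, and $\psi(t)=\tanh(t/2)$. Then $F$ is twice the logistic risk, up to a constant, and $b(\omega)=\pi/\sinh\pi\omega$. A suitable $\Lambda$ exists because $\pi\omega/\sinh\pi\omega=\prod_{j\ge1}(1+\omega^2/j^2)^{-1}$.

**Assumption 3.1 (Sub-Gaussian features).** $\mathbb E\exp(\langle\mathbf e,x\rangle^2/8)\le2$ for every unit vector $\mathbf e$.

**Assumption 3.2 (Regular responses).** In regression, $y$ has conditional density at most $1$ given $x$, and $\mathbb Ey^2\le4$.

**Assumption 3.3 (Strong convexity).** $F$ is $\mu$-strongly convex on $\mathbb B$.

Let $\mathcal P$ be the class of distributions satisfying these assumptions. The model need not be well specified.

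For $w$ in the shell $W=\{1/4\le\|w\|\le1/2\}$, the *standard instance* $P_w$ has $x\sim\mathcal N(0,I)$. Its labels are $y=\langle w,x\rangle+Z$ in regression, and satisfy $\mathbb E[u\mid x]=\psi(\langle w,x\rangle)$ in logistic regression. Its minimizer is $w$. Its Hessian on $\mathbb B$ has the form $\mathbb E[h(\langle a,x\rangle)xx^\top]$, with $\|a\|\le2$ and $h$ a fixed positive continuous function. We can therefore fix $\mu\in(0,1]$, independent of $d$, so that every standard instance is $2\mu$-strongly convex.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\ell$, $\mu$ and the parameter $\alpha$ where it appears.

### 3.2 Convergence and Protection Results

Our first result says that the whole training history is worth little more than one noisy look at the optimum.

**Theorem 3.1.** *Fix $\alpha\in(0,1]$. Let $d^C\le N\le e^{\sqrt d}$ and $\sigma>0$. BeaconFL uses $O(\log N)$ rounds and one $(\log2)$-locally private bit per client. For every $P\in\mathcal P$:*

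1. *With probability at least $1-N^{-c}$, its output satisfies*
$$\|w_T-w^\star\|\le C\,b\big(c\sqrt{\log N}/\sigma\big)+N^{-c}.$$
2. *With probability at least $1-N^{-c}$, the sequence of all proxies equals a random sequence $Y$ that is independent of the clients' data. For every event $A$,*
$$\Pr[Y\in A]\le e^{\alpha d}\,\Pr[S(w^\star+v)\in A]^{1/2},$$
*where $v\sim\mathcal N(0,\sigma^2I/d)$ and $S$ is a randomized map that does not depend on $P$.*

*Both statements remain true if attackers replace up to $\sqrt N$ replies by arbitrary bits.*

**Corollary 3.2.** *Draw $P$ from any prior on $\mathcal P$ under which $w^\star$ is uniform on $W$ and the law of $x$ is fixed. Consider up to $N$ computationally unbounded attackers, each seeing all messages and $n$ examples. Each of the following holds with probability at least $1-2N^{-c}$.*

1. *If $\alpha=1$ and $n\le d$, every recovered model is farther than $c\min(\sigma,1)$ from $w^\star$.*
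2. *Fix $\rho\in(0,1)$. If $\sigma=2/\rho$, $\alpha=\rho^2/100$ and $n\le\alpha d$, every recovered model has cosine similarity at most $\rho$ with $w^\star$.*

Thus polynomially many clients let the server's error tend to zero as $d$ grows, while every stolen model stays nearly orthogonal to the optimum. The next theorem shows that the rate in Theorem 3.1 cannot be improved.

**Theorem 3.3.** *Let $N\ge2$, $m\le N$ and $1/N\le\sigma\le1$. Suppose a protocol satisfying (1) has error at most*

$$c\,b\big(C\sqrt{\log N}/\sigma\big)$$

*with probability at least $0.9$ on every $P\in\mathcal P$. There is an attack that uses one client's message and $C(m+\log N)/\sigma^2$ examples, with the following guarantee. On every standard instance $P_w$, with probability at least $1/2$, some client running it obtains a model within $\sigma$ of $w$.*

*Given the ability to sample from $\pi$ and evaluate $k$, the attack takes time $2^{O(m)}\mathrm{poly}(N,d)$.*

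Let each client hold $d$ examples. Call a protocol *$\sigma$-protective* if, on $P_w$ with $w$ uniform on $W$, every attack leaves all clients farther than $\sigma$ from $w$ with probability at least $2/3$. Let $\varepsilon^\star(N,\sigma)$ be the infimum of the errors that such protocols guarantee on $\mathcal P$ with probability $0.9$.

**Corollary 3.4 (The optimal trade-off).** *Let $d^C\le N\le e^{\sqrt d}$ and $C\sqrt{(m+\log N)/d}\le\sigma\le c$. For both Single-Client and Multi-Client Recovery,*

$$c\,b\!\left(\frac{C\sqrt{\log N}}{\sigma}\right)\le\varepsilon^\star(N,\sigma)\le C\,b\!\left(\frac{c\sqrt{\log N}}{\sigma}\right)+N^{-c}.$$

*Proof.* In this range the attack of Theorem 3.3 needs at most $d$ examples, which gives the lower bound. For the upper bound, apply Theorem 3.1 and Corollary 3.2(1) with noise level $\sigma/c$. ∎

The remaining proofs are in Appendices C and D.

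### 3.3 Comparison Across Losses

| Task | $b(\omega)$ | $\varepsilon^\star(N,\sigma)$ |
|---|---|---|
| Median regression | $1/\omega$ | $\Theta(\sigma/\sqrt{\log N})$ |
| $\ell(t)=\lvert t\rvert+e^{-\lvert t\rvert}$ | $1/(\omega+\omega^3)$ | $\Theta((\sigma/\sqrt{\log N})^3)$ |
| Logistic regression, $\sigma\ge1/\sqrt{\log N}$ | $\pi/\sinh\pi\omega$ | $\exp(-\Theta(\sqrt{\log N}/\sigma))$ |
| $\Lambda=1$, fixed $\sigma$ | $e^{-\omega^2/2}/\omega$ | $N^{-\Theta(1)}$ |

In median regression, the server can be more accurate than every attacker by a factor $\Theta(\sqrt{\log N})$, and by no more. In logistic regression, constant protection rules out a polynomial convergence rate: within the range of Corollary 3.4, error $\varepsilon$ costs $\exp(\Theta(\log^2(1/\varepsilon)))$ clients. Gaussian smoothing of the loss restores a polynomial rate.

## 4 BeaconFL

### 4.1 Perturbation Construction

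The perturbation in round $r$ is $\delta_r=v+v_r$. The secret vector $v$ is drawn once and hides the optimum. The fresh vector $v_r$ shrinks geometrically and hides the remaining optimization error. Averaging over clients or rounds never removes $v$.

### 4.2 Gradient Recovery

Consider a proxy $\tilde w=w+\delta$ with $\delta\sim\mathcal N(0,s^2I/d)$. Set

$$\theta^2=10^{-7}\log N,\qquad J+1=\Big\lfloor\frac{\log N}{100\log d}\Big\rfloor,\qquad\Omega=\theta/s.$$

Let $\chi$ be the even function that equals $1$ on $[0,1/2]$, is linear on $[1/2,1]$, and vanishes beyond $1$. Define $\psi_\Omega$ by inserting the factor $\chi(\omega/\Omega)$ into (2). For an example $z$, put $g(t)=\psi_\Omega(t-y)-u$. The server wants the smoothed gradient

$$G_\Omega(w)=\mathbb E[g(\langle w,x\rangle)x].$$

Write $D=d/dt$ and $\nu=s^2\|x\|^2/d$, and let $[h^k]$ extract the coefficient of $h^k$. From the proxy and one example, a client can compute, for $0\le l\le J$,

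$$A_l=\mathbf 1\{\|x\|^2\le128d\}\,\frac{(-s)^l}{l!}\sum_{k=0}^{J-l}(-1)^k[h^k]\Big(D^le^{-(1+h)^2\nu D^2/2}g\Big)(\langle\tilde w,x\rangle). \tag{3}$$

The entries of the tensors $A_l\,x^{\otimes(l+1)}$ are assigned evenly to the round's clients in advance. A client returns a random sign whose mean is its entry divided by $3M$, where $M=N^{1/50}$. The server averages these signs and multiplies by $3M$, obtaining tensors $\hat M_l$. It contracts them with its secret perturbation:

$$\hat G=\sum_{l=0}^J\hat M_l\big[(\delta/s)^{\otimes l}\big]. \tag{4}$$

For $J=0$, formula (3) is the classical corrected score, which is unbiased only on average over $\delta$. The higher terms make (4) accurate for a single typical $\delta$.

**Algorithm 1: BeaconFL.** The constants $K,\lambda,\eta,\beta$ and the number of rounds $T$ are set in Appendix C.3.

1. Set $w_0=0$ and draw $v\sim\mathcal N(0,\sigma^2I/d)$.
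2. For $r=0,\dots,T-1$:
   - Draw $v_r\sim\mathcal N(0,K^2\lambda^{2r}I/d)$, and set $s_r^2=\sigma^2+K^2\lambda^{2r}$.
   - Broadcast $\tilde w_r=w_r+v+v_r$ to $\lfloor N/T\rfloor$ new clients.
   - Compute $\hat G_r$ from (4), with $s=s_r$ and $\delta=v+v_r$.
   - Draw $\xi_r$ uniformly from $[-\beta/\sqrt d,\beta/\sqrt d]^d$.
   - Set $w_{r+1}=\Pi_{\mathbb B}(w_r-\eta(\hat G_r+\xi_r))$.
3. Return $w_T$.

## 5 Recovery Attack

The attack rests on a pair of distributions whose minimizers differ by order $b(\Omega)$. Their densities differ by an oscillation of frequency $\Omega$ in the direction $w$. An accurate server must tell them apart, so some reply rule must correlate with this oscillation.

The client who receives that rule evaluates it on synthetic inputs and searches for its large Fourier coefficients. This locates $\Omega w$ to within $O(\sqrt{\log N})$, up to a list of candidates. The client keeps the candidate with the smallest loss on its own data.

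## 6 Conclusion

For linear models with private replies, the protection–convergence trade-off is inherent, and the Fourier decay of the loss determines it. Once the protocol is designed optimally, collecting all proxies gives an attacker only a constant-factor advantage in recovery distance over receiving one.

## A Discussions & Limitations

**Scope.** The results concern linear models. The constants are far from practical, and we report no experiments. BeaconFL's clients compute (3) rather than running local SGD. Replies that are private only in a computational sense fall outside (1).

**Strength of the attack.** Theorem 3.3 says that some client succeeds, not that a typical one does. For large $m$ the attack is slow, and it needs about $1/\sigma^2$ times as many examples as a reply uses.

**Heterogeneous clients.** BeaconFL uses one example per client. Theorem 3.1 therefore also applies to clients sampled from a heterogeneous population, with $P$ the population mixture.

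## B Related Work

### B.1 Model Protection

The problem and the two recovery scenarios come from CloakFL and the PMD work cited above. We know of no earlier matching bounds for it. Private sequential learning (Tsitsiklis et al., 2018) and learner-private optimization (Xu et al., 2021) hide an optimum among decoy queries, for one-dimensional or separable objectives. There some query is close to the optimum, so an attacker with data could pick it out. Kherani and Mitra (2026) protect against eavesdroppers on the uplink.

Non-interactive protocols reveal nothing about the model. Those based on degree-$k$ approximation of the loss (Zheng et al., 2017; Wang et al., 2018) cost $d^{\Theta(k)}$ clients in our scaling. Dagan and Feldman (2020) proved that interaction is necessary for private learning of linear models. Theorem 3.3 quantifies how much of the model that interaction must reveal.

### B.2 Techniques

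Corrected scores are due to Stefanski (1989) and Nakamura (1990). Dufraiche et al. (2026) use them when the *data* are noisy. The bandwidth $\sqrt{\log N}/\sigma$ is familiar from deconvolution (Fan, 1991). Our use of $\xi_r$ is related to reproducible learning (Impagliazzo et al., 2022).

Hard instances that oscillate in a hidden direction follow Diakonikolas et al. (2017), Dagan and Feldman (2020), and Bruna et al. (2021). The search for large Fourier coefficients descends from Goldreich and Levin (1989). Related query algorithms in continuous domains include Diakonikolas et al. (2023), Jain et al. (2025), and Liu (2025). Amplifying a signal by a lucky Gaussian draw is a device from tensor decomposition (Barak et al., 2015). We prove the versions that we use.

## C Proof of Theorem 3.1

### C.1 Additional Notation

The condition $d^C\le N\le e^{\sqrt d}$ lets us assume that $d$ is large. We use the following consequence of Cauchy–Schwarz:

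$$\mathbb E_Q(dP/dQ)^2\le L\quad\Longrightarrow\quad P(A)\le\sqrt{L\,Q(A)}. \tag{5}$$

For two Gaussians with covariance $s^2I/d$ whose means differ by $a$, this holds with $L=e^{d\|a\|^2/s^2}$.

Let $P^\circ$ have the same feature law as $P$, with an independent label. The label is standard Cauchy in regression and a uniform sign in logistic regression. Then (5) holds for the pair $(P,P^\circ)$ with $L=16$. Indeed, the second moment is at most $\pi(1+\mathbb Ey^2)$ in regression and at most $2$ in logistic regression.

Assumption 3.1 gives $\mathbb E\langle\mathbf e,x\rangle^2\le8$ and $\mathbb E|\langle\mathbf e,x\rangle|^j\le(Cj)^{j/2}$. A union bound over a $1/2$-net of size $5^d$ gives $\Pr[\|x\|^2>128d]\le e^{-d}$.

In both tasks, $t\mapsto\mathbb E[\psi(t-y)\mid x]$ is $2$-Lipschitz. Hence $\nabla F$ is $16$-Lipschitz.

### C.2 Key Lemmas

**Lemma C.1 (Smoothing).** *For all $\Omega>0$ and all $w$, we have $\|G_\Omega(w)-\nabla F(w)\|\le C\,b(\Omega/4)$. Moreover, $\|D^jg\|_\infty\le4\Omega^j$ for all $j\ge0$.*

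*Proof.* The function $\chi$ is twice one triangle function minus another. So $\psi_\Omega$ is the convolution of $\psi$ with a kernel of $L^1$ norm at most $3$, and $\|g\|_\infty\le4$. Bernstein's inequality states that $\|Dg\|_\infty\le\Omega\|g\|_\infty$ for bounded $g$ with spectrum in $[-\Omega,\Omega]$. This gives the second claim.

In logistic regression, the gradient error is at most $\sqrt8\,\|\psi-\psi_\Omega\|_\infty$. By (2), this is at most $C\int_{\Omega/2}^\infty b\le C\,b(\Omega/2)$.

In regression, the gradient error is at most $\sqrt8\,\|\psi-\psi_\Omega\|_1$ by Assumption 3.2. First let $\Lambda$ be constant and $\Omega=1$. The Fourier transform of $f=\psi-\psi_1$ is

$$\hat f(\omega)=\frac{2}{i\omega}e^{-\Lambda\omega^2/2}(1-\chi(\omega)).$$

It vanishes for $|\omega|\le1/2$. Elsewhere, it and its derivative are bounded by $Ce^{-\Lambda/32}/|\omega|$. Cauchy–Schwarz and Plancherel give

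$$\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)\le Ce^{-\Lambda/32}.$$

Rescaling gives $Ce^{-\Lambda\Omega^2/32}/\Omega$ for general $\Omega$. Averaging over $\Lambda$ gives $C\,b(\Omega/4)$. ∎

**Lemma C.2 (Gradient from one proxy).** *Fix $w$ and $s>0$, and suppose $T\le N^{1/100}$. The replies are $(\log2)$-locally private, and*

$$\mathbb E\|\hat G-G_\Omega(w)\|\le N^{-c_0},\qquad c_0=1/5000.$$

*This holds even if $\sqrt N$ replies are replaced arbitrarily.*

*Proof.* Note that $J+1\le\sqrt d$ and $N^{1/200}\le d^{J+1}\le N^{1/100}$. Call $x$ *good* if $\|x\|^2\le128d$.

*Step 1: an extrapolation identity.* Fix an example with $x$ good, and put $a=\langle w,x\rangle$ and $p=\langle\delta,x\rangle$. Then $p\sim\mathcal N(0,\nu)$. Define

$$\Phi(\rho)=\big(e^{\rho pD-\rho^2\nu D^2/2}g\big)(a).$$

By Lemma C.1, all series in $D$ converge absolutely, $\Phi$ is entire, and $e^{pD}$ is translation by $p$. Let $H_j(\cdot;\nu)$ be the monic Hermite polynomials for variance $\nu$. We have two expansions:

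$$\Phi(\rho)=\sum_{j\ge0}\frac{\rho^j}{j!}g^{(j)}(a)H_j(p;\nu),\qquad\Phi(1+h)=\big(e^{hpD}e^{-(1+h)^2\nu D^2/2}g\big)(a+p).$$

Let $\mathcal E\Phi$ be the degree-$J$ Taylor polynomial of $\Phi$ at $1$, evaluated at $0$. Since $a+p=\langle\tilde w,x\rangle$, the second expansion gives

$$\mathcal E\Phi=\sum_{l\le J}A_l\,(p/s)^l.$$

Applied to $\rho^j$, the operation $\mathcal E$ gives $\kappa_j=\sum_{k\le J}(-1)^k\binom jk$. This equals $1$ for $j=0$ and $0$ for $1\le j\le J$, and always $|\kappa_j|\le2^j$. The first expansion therefore gives

$$\mathcal E\Phi-g(a)=\sum_{j>J}\frac{\kappa_j}{j!}g^{(j)}(a)H_j(p;\nu). \tag{6}$$

*Step 2: bias.* Let $B(\delta)=\mathbb E_z[\mathbf 1_{\rm good}(\mathcal E\Phi-g(a))x]$. For two fixed examples, Hermite orthogonality gives

$$\mathbb E_\delta\big[H_j(p;\nu)H_k(p';\nu')\big]=\mathbf 1\{j=k\}\,j!\,\big(s^2\langle x,x'\rangle/d\big)^j.$$

Take independent $x,x'$. Put $\varrho=|\langle x,x'\rangle|/(128d)$ if both are good and $\varrho=0$ otherwise, so that $\varrho\le1$. By (6) and Lemma C.1,

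$$\mathbb E_\delta\|B\|^2\le2048\,d\;\mathbb E\sum_{j>J}\frac{(512\theta^2\varrho)^j}{j!}\le2048\,d\,e^{512\theta^2}\,\mathbb E\varrho^{J+1}.$$

Conditioning on $x'$ and using the moment bound gives

$$\mathbb E\varrho^{J+1}\le\big(C(J+1)/d\big)^{(J+1)/2}\le d^{-(J+1)/5}\le N^{-1/1000}.$$

Since $e^{512\theta^2}\le N^{1/10000}$ and $N\ge d^C$, we obtain $\mathbb E\|B\|^2\le N^{-1/2000}$. Examples that are not good contribute at most $Ce^{-d/2}$ to $G_\Omega(w)$.

*Step 3: sampling.* In (3), replace $D$ by $\Omega$, make all signs positive, and set $h=1$. This shows that $|A_l|\le4e^{\theta+256\theta^2}$. Hence every tensor entry has absolute value at most

$$4e^{\theta+256\theta^2}(128d)^{(J+1)/2}\le M.$$

Each sign thus has probability in $[1/3,2/3]$, which proves privacy.

There are at most $2d^{J+1}$ entries, so each is assigned to at least $n_0=N^{0.97}$ clients. Given $\delta$, their estimates are independent and unbiased, with variance at most $9M^2/n_0$. For $l\le J$,

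$$\mathbb E\|\delta/s\|^{2l}=\prod_{i<l}(1+2i/d)\le3.$$

The mean squared sampling error of (4) is therefore at most $27d(J+1)M^2/n_0\le N^{-1/2}$.

Replacing $\sqrt N$ signs changes $\hat G$ by at most $6\sqrt N(M/n_0)\max_l\|\delta/s\|^l$. The second moment of this quantity is also at most $N^{-1/2}$. Adding the errors proves the lemma. ∎

### C.3 Recursion with a Persistent Perturbation

Set $\eta=\mu/256$ and $\lambda^2=\sqrt{1-\mu^2/256}$. By strong convexity and smoothness, $w\mapsto\Pi_{\mathbb B}(w-\eta\nabla F(w))$ is a $\lambda^2$-contraction of $\mathbb B$ with fixed point $w^\star$. Let

$$\beta=N^{-c_1},\qquad\bar\varepsilon=b(\theta/(8\sigma))+\beta,$$

where $c_1\le c_0/2$ is chosen below. Let $T\ge0$ be the least integer with $\lambda^T\le\bar\varepsilon$. Then $T\le1+c_1\log N/\log(1/\lambda)$.

**The ideal run.** Replace $\hat G_r$ by $G_{\Omega_r}(w_r)$, where $\Omega_r=\theta/s_r$. The iterates of this run are independent of the perturbations and of the clients' data. Let $Y$ be its sequence of proxies.

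Give both runs the same perturbations, data, and client and attacker coins. Shifting $\xi_r$ by a vector $a$ changes its law by at most $d\|a\|/\beta$ in total variation. So, as long as the runs agree, their next iterates can be coupled to differ with probability at most $d\|\hat G_r-G_{\Omega_r}(w_r)\|/\beta$.

Lemma C.2 applies along the ideal run, where $w_r$ is independent of $v+v_r$. The runs therefore coincide except with probability $TdN^{-c_0}/\beta\le N^{-c_0/4}$. It remains to analyze the ideal run.

**Convergence.** Let $\varepsilon_r=\|w_r-w^\star\|$. If $K\lambda^r\le\sigma$, then $b(\Omega_r/4)\le\bar\varepsilon$. Otherwise $b(\Omega_r/4)\le4/\Omega_r\le8K\lambda^r/\theta$. Lemma C.1 gives

$$\varepsilon_{r+1}\le\lambda^2\varepsilon_r+C(\bar\varepsilon+K\lambda^r/\theta).$$

Unrolling,

$$\varepsilon_r\le C(\lambda^{2r}+\bar\varepsilon+K\lambda^r/\theta), \tag{7}$$

with $C$ independent of $K$ and $c_1$. Taking $r=T$ proves part 1.

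**Protection.** Since $\lambda^r>\bar\varepsilon$ for $r<T$, inequality (7) gives

$$\sum_{r<T}\frac{\varepsilon_r^2}{K^2\lambda^{2r}}\le C\Big(\frac1{K^2}+\frac T{\theta^2}\Big)\le2\alpha,$$

once $K$ is a large constant and $c_1$ is a small one.

Define $S(a)=(a+v_r)_{r<T}$. Given $v$ and all $\xi_r$, the sequence $Y$ is a Gaussian shift of $S(w^\star+v)$. By the last display, the likelihood ratio has second moment at most $e^{2\alpha d}$. Now (5) proves part 2. ∎

### C.4 Proof of Corollary 3.2

Let $A_i$ be the event that attacker $i$ succeeds. Let $Q$ be the experiment in which attackers receive $S(w^\star+v)$ in place of the proxies. Condition on $P$ and on the attackers' data and coins, apply Theorem 3.1(2), and use Jensen's inequality. This gives

$$\Pr\Big[\bigcup_iA_i\Big]\le N^{-c}+e^{\alpha d}\Big(\sum_iQ[A_i]\Big)^{1/2}. \tag{8}$$

Let $Q_0$ also replace the attacker's examples by examples from $P^\circ$. By (5), $Q[A_i]\le4^nQ_0[A_i]^{1/2}$. Under $Q_0$, the attacker's only information about $w^\star$ is $w^\star+v$.

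*Part 1.* The uniform density on $W$ is at most $4^d$ times the density of $\mathcal N(0,I/d)$. Under the latter prior, the posterior of $w^\star$ is Gaussian with covariance $\sigma^2I/(d(1+\sigma^2))$. Since $\mathrm{vol}(\mathbb B)\le(2\pi e/d)^{d/2}$, any ball of radius $c\min(\sigma,1)$ has posterior mass at most $(2ec^2)^{d/2}$. Thus $Q_0[A_i]\le4^d(2ec^2)^{d/2}$. For small $c$, the last term of (8) is at most $e^{-d}$.

*Part 2.* An attacker who sees only $v$ achieves cosine above $\rho$ with probability at most $e^{-\rho^2d/2}$, by the spherical cap bound. By (5),

$$Q_0[A_i]\le\big(e^{d/\sigma^2}e^{-\rho^2d/2}\big)^{1/2}=e^{-\rho^2d/8}.$$

For large $d$, the last term of (8) is then at most $e^{-\rho^2d/100}\le1/N$. ∎

## D Proof of Theorem 3.3

### D.1 Additional Notation

Fix $w\in W$ and a unit vector $\mathbf e\perp w$. Set $\Omega=C\sqrt{\log N}/\sigma\ge2$ and $t=\langle w,x\rangle-y$. Let $\gamma$ and $\varphi$ be the standard Gaussian densities on $\mathbb R^d$ and $\mathbb R$. Define

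$$\Delta(z)=\tfrac14\gamma(x)\varphi(t)\sin(\Omega t)\sin\langle\mathbf e,x\rangle,\qquad P'=P_w+\Delta.$$

These are densities in $(x,y)$ for regression and in $(x,u)$ for logistic regression.

For $q:\mathbb R^d\to\mathbb C$, write $\hat q(\zeta)=\mathbb E_{x\sim\gamma}[q(x)e^{-i\langle\zeta,x\rangle}]$. Let $h_j$ be the orthonormal Hermite polynomials. We use Gaussian hypercontractivity: $\mathbb Ep^4\le9^j(\mathbb Ep^2)^2$ for polynomials $p$ of degree at most $j$ (O'Donnell, 2014).

### D.2 Key Lemmas

**Lemma D.1 (A hard pair).** *The distribution $P'$ belongs to $\mathcal P$, and its minimizer $w'$ satisfies $\|w'-w\|\ge c\,b(\Omega)$.*

*Proof.* Reflection along $\mathbf e$ shows that $\int\Delta=0$. Also $|\Delta|\le P_w/2$. In logistic regression this follows from $P_w(u\mid x)\ge e^{-|t|}/2$ and $\varphi(t)\le e^{-|t|}$.

The bound $P'\le\frac32P_w$ gives Assumption 3.1. It also gives Assumption 3.2, since in regression the law of $x$ is unchanged. The bound $P'\ge\frac12P_w$ gives Assumption 3.3.

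Let $F'$ be the risk under $P'$. Then

$$\langle\nabla F'(w),\mathbf e\rangle=\int(\psi(t)-u)\langle\mathbf e,x\rangle\,\Delta.$$

The term in $u$ vanishes, and $\mathbb E[Z\sin Z]=e^{-1/2}$. So the integral equals a factor of at least $c$ times

$$I=\mathbb E[\psi(\varsigma Z)\sin(\Omega\varsigma Z)].$$

Here $\varsigma=1$ in regression, and $\varsigma^2=\|w\|^2/(1+\|w\|^2)\ge1/17$ in logistic regression. By (2),

$$I=\frac1\pi\int_0^\infty b(\omega)\Big(e^{-\varsigma^2(\omega-\Omega)^2/2}-e^{-\varsigma^2(\omega+\Omega)^2/2}\Big)d\omega.$$

The integrand is nonnegative, and the interval $[\Omega-1,\Omega]$ contributes at least $c\,b(\Omega)$.

If $w'$ is interior to $\mathbb B$, then $\nabla F'(w')=0$ and smoothness finishes the proof. Otherwise $\|w'-w\|\ge1/2\ge b(\Omega)$. ∎

Call a message *informative* if its reply distributions under $P_w$ and $P'$ differ by more than $1/(4N)$ in total variation.

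**Lemma D.2 (A message reveals a frequency).** *Let $L=10\sqrt{\log N}$. From an informative message, a client can sample a function $q:\mathbb R^d\to[0,1]$ without knowing $w$. With probability $2^{-O(m)}N^{-O(1)}$, there is a vector $\zeta$ with*

$$\|\zeta-\Omega w\|\le L+1\qquad\text{and}\qquad|\hat q(\zeta)|\ge N^{-C}.$$

*The constants do not depend on $\Omega$.*

*Proof.* Put $q_o=\min\{k(o\mid\cdot)/(8N^2),1\}$. By (1), $\int(k-8N^2)_+\,d\pi\le1/(8N)$. Therefore

$$\mathbb E_{o\sim\pi}\Big|\int q_o\,d(P'^m-P_w^m)\Big|\ge\frac1{32N^3}.$$

Change the $m\le N$ examples from $P_w$ to $P'$ one at a time. For some position $i$, with the other examples drawn from the corresponding hybrid distribution,

$$\mathbb E\Big|\int q_o(\dots,z,\dots)\Delta(z)\,dz\Big|\ge\frac1{32N^4}.$$

The region $|y|>L$ contributes at most half of this bound. Draw the label of $z$ uniformly from $[-L,L]$ in regression, or from $\{\pm1\}$ in logistic regression. Let $q$ be the resulting function of $x$. Then the quantity

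$$\big|\mathbb E_{x\sim\gamma}[q(x)\varphi(t)\sin(\Omega t)\sin\langle\mathbf e,x\rangle]\big|$$

is at most $1$ and has mean at least $2\tau_0$, where $\tau_0=1/(64LN^4)$. So it is at least $\tau_0$ with probability at least $\tau_0$.

Write $\varphi(t)=(2\pi)^{-1/2}\mathbb Ee^{iZt}$ and expand the sines. The part $|Z|>L$ contributes less than $\tau_0/2$. Hence $|\hat q(\zeta)|\ge\tau_0/2$ for some $\zeta=(\omega\pm\Omega)w\pm\mathbf e$ with $|\omega|\le L$. Since $q$ is real, we may negate $\zeta$ to make the sign of $\Omega$ positive.

The client guesses $i$ and draws the other examples from $P_w^\circ$, which does not depend on $w$. Both $P_w$ and $P'$ satisfy (5) relative to $P_w^\circ$ with constant $36$. The success probability is therefore at least $\tau_0^2/(m\,36^m)$. ∎

**Lemma D.3 (Finding a direction).** *Let $j\ge1$ and $q:\mathbb R^d\to[-1,1]$. Suppose $|\mathbb E[q(x)h_j(\langle\mathbf n,x\rangle)]|\ge2^{-j}$ for an unknown unit vector $\mathbf n$. With $2^{O(j)}\mathrm{poly}(d)$ evaluations of $q$, one can output a unit vector $U$ such that $\Pr[\langle U,\mathbf n\rangle\ge c]\ge2^{-O(j)}$.*

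*Proof.* Let $q_j$ be the degree-$j$ Hermite component of $q$. We show that its gradient at a random point has a fair chance of being correlated with $\mathbf n$.

Write $x=a\mathbf n+x'$ with $x'\perp\mathbf n$, and expand

$$q_j(x)=\sum_{l\le j}h_l(a)f_l(x').$$

Here $f_l$ has pure Hermite degree $j-l$, and $\sum_l\|f_l\|_2^2\le1$. The function $f_j$ is a constant with $|f_j|\ge2^{-j}$.

Fix $a\in[16\sqrt j,32\sqrt j]$, an event of probability $2^{-O(j)}$. The recurrence $\sqrt l\,h_l=ah_{l-1}-\sqrt{l-1}\,h_{l-2}$ gives, by induction,

$$a/2\le\sqrt l\,h_l(a)/h_{l-1}(a)\le a\qquad(1\le l\le j).$$

In particular, consecutive ratios are at least $8$. Put $S_l=h_l(a)^2\|f_l\|_2^2$ and $\Sigma=\sum_lS_l$. Then

$$S_j\ge4^{-j}h_j(a)^2\ge1,\qquad\sum_{l<j/2}S_l\le8^{-j}h_j(a)^2.$$

So the terms with $l\ge j/2$ carry at least half of $\Sigma$. Averaging over $x'$ and using $h_l'=\sqrt l\,h_{l-1}$ gives

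$$V:=\mathbb E(\partial_{\mathbf n}q_j)^2\ge\sum_l\frac{l^2S_l}{a^2}\ge\frac{j\Sigma}{8192},\qquad\mathbb E\|\nabla_{x'}q_j\|^2=\sum_l(j-l)S_l\le j\Sigma.$$

For small $c$, the variable $X=(\partial_{\mathbf n}q_j)^2-c\|\nabla q_j\|^2$ thus has mean at least $V/2$. Since $X\le(\partial_{\mathbf n}q_j)^2$, hypercontractivity gives

$$V/4\le\mathbb E[X\mathbf 1\{X\ge V/4\}]\le3^jV\,\Pr[X\ge V/4]^{1/2}.$$

Consequently, with probability at least $2^{-C_1j}$ over $x\sim\gamma$,

$$\|\nabla q_j(x)\|\ge c\qquad\text{and}\qquad|\partial_{\mathbf n}q_j(x)|\ge c\|\nabla q_j(x)\|. \tag{9}$$

It remains to compute this gradient. The operator $T_\rho q(x)=\mathbb E_{x''\sim\gamma}\,q(\rho x+\sqrt{1-\rho^2}\,x'')$ multiplies the degree-$l$ component by $\rho^l$. Take nodes $\rho_i=\bar\rho\,i/(2j)$ for $0\le i\le2j$, with $\bar\rho\le1/2$. Let $a_i$ be the coefficient of $\rho^j$ in the $i$th Lagrange basis polynomial. Then

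$$\sum_ia_i\rho_i^l=\mathbf 1\{l=j\}\quad(l\le2j),\qquad\sum_i|a_i|\le(4e)^{2j}\bar\rho^{-j}.$$

The second bound follows from the product formula for the basis polynomials. Only degrees $l>2j$ contribute to the error, so

$$\mathbb E\Big\|\sum_ia_i\nabla T_{\rho_i}q-\nabla q_j\Big\|^2\le\max_{l>2j}\,l\,(4e)^{4j}\bar\rho^{\,2(l-j)}\le(C\bar\rho)^{2j}.$$

Each gradient is an expectation that we can sample:

$$\nabla T_\rho q(x)=\frac{\rho}{\sqrt{1-\rho^2}}\,\mathbb E\big[x''\,q(\rho x+\sqrt{1-\rho^2}\,x'')\big].$$

For any constant $C_2$, a small constant $\bar\rho$ and $2^{O(j)}d$ samples therefore give mean squared error $2^{-C_2j}$. For large $C_2$, Markov's inequality shows that the estimate satisfies (9), with a smaller $c$, with probability at least $2^{-C_1j}/2$. Output the normalized estimate with a random sign. ∎

**Lemma D.4 (Approaching a frequency).** *Fix $K\ge1$. Let $|q|\le1$ and $|\hat q(\zeta)|\ge\tau$, with $\tau\le1/2$. Suppose we are given $\zeta_0$ and $R\ge CK\sqrt{\log(1/\tau)}$ with $\|\zeta-\zeta_0\|\le R$. In time $\mathrm{poly}(d,1/\tau)$, we can output a point that is within $R/K$ of $\zeta$ with probability $\tau^{O_K(1)}$.*

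*Proof.* Let $k=\lceil C\log(1/\tau)\rceil$. Suppose first that we know $r\ge\sqrt k$ with $r\le\|\zeta-\zeta_0\|\le2r$. After multiplying $q$ by $e^{-i\langle\zeta_0,x\rangle}$, we may assume $\zeta_0=0$.

Put $p=k/r^2$, draw $x'\sim\gamma$, and let

$$\tilde q(x)=q(\sqrt{1-p}\,x'+\sqrt p\,x).$$

The coefficient of $\tilde q$ at frequency $\sqrt p\,\zeta$ has expected modulus at least $\tau$. So its modulus is at least $\tau/2$ with probability at least $\tau/2$.

With $\mathbf n=\zeta/\|\zeta\|$, we have

$$e^{i\sqrt p\langle\zeta,x\rangle}=\sum_ji^j\sqrt{\pi_j}\,h_j(\langle\mathbf n,x\rangle),$$

where $(\pi_j)$ is the Poisson distribution with mean $p\|\zeta\|^2\in[k,4k]$. Its mass outside $[k/2,8k]$ is at most $2e^{-k/8}\le\tau^2/16$. By Cauchy–Schwarz, some $j$ in this interval satisfies

$$|\mathbb E[\tilde q(x)h_j(\langle\mathbf n,x\rangle)]|\ge\tau/(4\sqrt{8k})\ge2\cdot2^{-j}.$$

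Guess $j$, guess the real or imaginary part of $\tilde q$, and apply Lemma D.3. With probability $\tau^{O(1)}$, we get $\langle U,\mathbf n\rangle\ge c$. Moving to $\zeta_0+crU$ then multiplies the squared distance to $\zeta$ by at most $1-c^2/4$.

At most $O(\log2K)$ such steps reach distance $R/K$. Before each step, guess whether to stop, and otherwise guess $r$ among the values $R/2^i\ge R/(2K)$. ∎

### D.3 Recovery from an Informative Message

**Some message is informative.** Choose the constant in the theorem so that the protocol's error is less than $\|w'-w\|/2$. Its outputs under $P_w$ and $P'$ then differ by at least $0.8$ in total variation.

Couple the two runs client by client. Until an informative message is sent, each client separates them with probability at most $1/(4N)$. Under $P_w$, an informative message is therefore sent with probability at least $0.55$.

Consider the first client to receive one. Its examples are independent of this message.

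**That client recovers the model.** It maintains $\hat w\in\mathbb B$ with $\|\hat w-w\|\le R$, starting from $\hat w=0$ and $R=1$. While $R>\sigma$, it halves $R$ in two steps.

*Generating candidates.* Sample $q$ as in Lemma D.2. Apply Lemma D.4 with center $\Omega\hat w$, radius $2\Omega R$, and a constant $K$ fixed below. Divide the result by $\Omega$ and project it onto $\mathbb B$.

We have $\Omega R\ge\Omega\sigma=C\sqrt{\log N}$. For large $C$, Lemma D.4 thus applies and $(L+1)/\Omega\le R/K$. The candidate is then within $3R/K$ of $w$ with probability $2^{-O(m)}N^{-O(1)}$. After $2^{O(m)}N^{O(1)}$ repetitions, the list contains such a candidate $w^\dagger$, except with probability $1/(100N)$.

*Selecting a candidate.* Take $n_R$ new examples, and let $\hat w$ be the candidate with the smallest empirical loss. The losses of two models $w_1,w_2$ on an example differ by at most $2|\langle w_1-w_2,x\rangle|$, which is sub-Gaussian. Hoeffding's inequality and a union bound over the list give, except with probability $1/(100N)$,

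$$F(\hat w)-F(w^\dagger)\le\epsilon\,\|\hat w-w^\dagger\|,\qquad\epsilon=C\sqrt{(m+\log N)/n_R}.$$

Since $w$ is an interior minimizer,

$$\tfrac\mu2\|\hat w-w\|^2\le8\|w^\dagger-w\|^2+\epsilon\,\big(\|\hat w-w\|+\|w^\dagger-w\|\big).$$

Hence $\|\hat w-w\|\le C_3(3R/K+\epsilon)$, where $C_3$ depends only on $\mu$. Taking $K=12C_3$ and $n_R=C(m+\log N)/R^2$ gives $\|\hat w-w\|\le R/2$.

There are at most $1+\log_2N\le N$ halvings, and together they use $C(m+\log N)/\sigma^2$ examples. The attack succeeds with probability at least $0.55\cdot0.98>1/2$. This proves Theorem 3.3. ∎

**Remark D.5 (Obfuscation and secure aggregation).** The attack only averages evaluations of $q$. For replies of at most $\log_2N$ bits, running the reply program as a black box therefore suffices, and obfuscating that program does not help the server.

The theorem also holds if the server sees only each round's sum of updates, clipped to norm $\sqrt{\log N}$, plus one standard Gaussian vector. Changing one client's distribution then changes the law of the sum by no more than it would change the law of that client's noisy update alone. The coupling above applies with one client changed at a time.
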